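\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\F}{\mathbb F_2}
\newcommand{\ee}{\mathrm e}
\newcommand{\eps}{\epsilon}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\cl}{cl}

\begin{document}

\title{A Limit Law for the Error-Correction Capability\\ of Reed--Muller Codes of Order at most $\gamma n$, $\gamma<1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix $\gamma<1/2$, and let $1\le r\le\gamma n$ and $n\to\infty$. We prove that maximum likelihood decoding of the Reed--Muller code $RM(n,r)$ corrects a fraction $\exp(-\mu(t))+o(1)$ of the errors of weight $t$, uniformly in $t$, where $\mu(t)$ is the mean number of codewords in a ball of radius $t$. The $r$-th order nonlinearity of a random Boolean function obeys the same law. On a binary symmetric channel for which the block error probability stays away from $0$ and $1$, no code of the same length with $1.79$ times as many words does as well, once $n$ is large.
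\end{abstract}

\section{Introduction}

Write $\F$ for the binary field. The Reed--Muller code $C=RM(n,r)$ consists of the functions $\F^n\to\F$ of degree at most $r$. It has length $N=2^n$, dimension $k=\sum_{i\le r}\binom ni$ and minimum distance $2^{n-r}$.

A maximum likelihood decoder corrects most errors up to a weight far above half of the minimum distance. Let $\eps_C(t)$ be the fraction of the errors of weight $t$ that it corrects. Helleseth, Kl\o ve and Levenshtein \cite{hkl} for $r\le2$, and Dib and Rodier \cite{dr} for every fixed $r$, showed that this fraction falls from $1$ to $0$ at
\begin{equation}\label{first}
t=2^{n-1}-(1+o(1))\sqrt{2^{n-1}k\ln2}.
\end{equation}
In other words, these codes achieve capacity on the binary symmetric channel. Abbe, Shpilka and Wigderson \cite{asw} proved this for $r=o(n)$, and Sberlo and Shpilka \cite{ss} for $r\le n/70$. Formula (\ref{first}) leaves an uncertainty $o(\sqrt{Nk})$ on the position of the fall, and gives neither its width nor its shape.

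A related quantity is the nonlinearity $NL_r(f)$, the distance from a function $f$ to $C$. After work of Carlet, Rodier and Dib, Schmidt \cite{sc} showed that it is given by (\ref{first}) for almost all $f$ when $r$ is fixed. For $r=1$, finer estimates are due to Litsyn and Shpunt \cite{ls}.

Much is also known at constant rate, where $r\sim n/2$. There the codes achieve capacity on the erasure channel \cite{kk} and on all binary memoryless symmetric channels \cite{rp,as,pf}. The transition has width $N^{-1/2+o(1)}$ in the parameter of the erasure channel or of the binary symmetric channel \cite{hk1}. For erasures, Hassani, Kudekar, Mondelli and Urbanke \cite{hk2} have recently located it with the same precision, at low rates as well.

We determine here the position, the width and the shape of the transition for errors, for all orders $1\le r\le\gamma n$ with $\gamma<1/2$ fixed. The width is of order $\sqrt{N/k}$, we find the position up to $o(\sqrt{N/k})$, and the shape is the Gumbel law. This divides the uncertainty in (\ref{first}) by $k$, and extends the range of orders from $n/70$ to $\gamma n$. To our knowledge the limit law was not known for any $r\ge2$. It implies that, at a fixed error probability on the binary symmetric channel, these codes are less than one information bit away from the best codes of the same length. We prove nothing when $r/n\to1/2$, and we give no efficient decoder.

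The proof computes the factorial moments of the number of codewords near a random word. It needs two facts about the code: a bound for the light words in the cosets of its dual (Proposition \ref{dual}), and a description of its unbalanced words (Proposition \ref{cont}). Borrowed ideas are credited where they are used.

\section{Presentation}

Throughout, $\gamma\in(0,1/2)$ is fixed, $r=r(n)$ is any sequence of integers with $1\le r\le\gamma n$, and $n\to\infty$. We have $k>n$, and the rate $R=k/N$ is exponentially small in $n$. A word is a function $f:\F^n\to\F$. We denote its weight by $\wt(f)$, and put
\[
\chi_f(x)=(-1)^{f(x)},\qquad b(f)=\frac1N\sum_x\chi_f(x)=1-\frac{2\wt(f)}N .
\]
We call $b(f)$ the bias of $f$.

\subsection{Correctable errors and competing codewords}

Choose a word of least weight in each coset of $C$. These leaders are the correctable errors, and $\eps_C(t)$ is their proportion among the words of weight $t$. It does not depend on the choice. For an error $e$, let
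\[
L(e)=\#\{g\in C\setminus\{0\}:\ \wt(e+g)\le\wt(e)\},
\]
and define $L'(e)$ in the same way with a strict inequality.

\subsection{The probabilities}

The letter $f$ will denote a uniformly random word, and $P_t$ the uniform probability on the words of weight $t$. Thus
\begin{equation}\label{sandwich}
P_t(L=0)\le\eps_C(t)\le P_t(L'=0).
\end{equation}
The mean numbers of codewords at distance exactly $t$, and at most $t$, from $f$ are
\[
\nu(t)=2^{k-N}\binom Nt,\qquad \mu(t)=\sum_{i\le t}\nu(i).
\]

\begin{lem}\label{mono}
The functions $P_t(L\le j)$, $P_t(L'\le j)$ and $\eps_C(t)$ are nonincreasing in $t$, and $\eps_C(t)\mu(t)\le1$.
\end{lem}

\begin{proof}
The difference $\wt(e+g)-\wt(e)$ cannot increase when a point is added to the support of $e$. This settles $L$ and $L'$. The statements on $\eps_C$ are \cite[Lemmas 2 and 3]{hkl}.
\end{proof}

\subsection{The critical weight}

The function $\sigma\tanh\sigma-\ln\cosh\sigma=\sigma^2/2+O(\sigma^4)$ increases for $\sigma>0$. So there is a unique $\sigma>0$ such that
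\begin{equation}\label{sigma}
N(\sigma\tanh\sigma-\ln\cosh\sigma)+\tfrac12\ln(2\pi N\sigma^2)=k\ln2 .
\end{equation}
It satisfies $\sigma^2\sim2R\ln2$. We set
\[
v=\sigma\sqrt N\sim\sqrt{2k\ln2},\qquad \delta=\frac N2(1-\tanh\sigma),\qquad \xi(t)=2\sigma(\delta-t).
\]
For a word $e$ we write $\xi(e)=\xi(\wt(e))=\sigma\sum_x(\chi_e(x)-\tanh\sigma)$.

\subsection{Dimensions and ranks}

Let $k(m,d)=\sum_{i\le d}\binom mi$. For $m,d\ge1$ one has $k(m,d)=k(m-1,d)+k(m-1,d-1)$ and
\begin{equation}\label{binom}
k(m-1,d-1)\le\min\Big(\frac12,\frac dm\Big)k(m,d),\qquad k(m,d)\le\Big(1+\frac md\Big)k(m,d-1).
\end{equation}
For $U\subset\F^m$, let $\rk_d(U)$ be the dimension of the restriction of $RM(m,d)$ to $U$. Let $\cl_d(U)$ be the set of common zeros of the words of $RM(m,d)$ which vanish on $U$. It has the same rank as $U$. Wei's theorem on generalized Hamming weights (\cite{wei}, see also \cite{gg}) can be stated as
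\begin{equation}\label{wei}
\rk_d(U)\ge\#\{0\le i<|U|:\ i\text{ has at most $d$ ones in base }2\}.
\end{equation}
In particular, for every integer $m_0\ge0$,
\begin{equation}\label{closure}
|U|<k(m_0,d)\quad\Longrightarrow\quad|\cl_d(U)|<2^{m_0}.
\end{equation}

\section{The results}

Recall that $1\le r\le\gamma n$ with $\gamma<1/2$ fixed, and that $n\to\infty$.

\begin{thm}\label{thm1}
Uniformly in $0\le t\le N$,
\[
\eps_C(t)=\ee^{-\mu(t)}+o(1),
\]
and, for each fixed $j\ge0$, $P_t(L=j)=\ee^{-\mu(t)}\mu(t)^j/j!+o(1)$. In particular, for each real $y$,
\[
\eps_C\Big(\Big\lfloor\delta+y\sqrt{N/(8k\ln2)}\Big\rfloor\Big)\longrightarrow\exp(-\ee^{y}).
\]
\end{thm}

\begin{thm}\label{thm2}
Uniformly in $0\le t\le N$, $P(NL_r(f)>t)=\ee^{-\mu(t)}+o(1)$.
\end{thm}

Let $P_C(p)$ be the probability of correct maximum likelihood decoding of $C$ on the binary symmetric channel with crossover probability $p\le1/2$. Let $\Phi$ be the standard normal distribution function and $\gamma_E$ Euler's constant.

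\begin{thm}\label{thm3}
{\rm(a)} Uniformly in $0\le p\le1/2$, $P_C(p)=\Phi\big(2(\delta-pN)/\sqrt N\big)+o(1)$.

{\rm(b)} Let $p=p(n)\le1/2$ be such that $P_C(p)$ stays bounded away from $0$ and $1$. Suppose that a binary code of length $N$ with $M$ words, linear or not, has average probability of correct decoding at least $P_C(p)$ on this channel. Then
\[
M\le(\ee^{\gamma_E}+o(1))\,2^k,\qquad\text{where }\ee^{\gamma_E}=1.781\ldots
\]
In particular, for large $n$, no linear code of dimension greater than $k$ has this property.
\end{thm}

\section{Proof of Theorems \ref{thm1} and \ref{thm2}. The codewords nearest to a random word}

By passing to subsequences, we may assume in all the proofs that $r$ is constant or tends to infinity. Both theorems will be deduced from the next proposition.

\begin{prop}\label{poisson}
For every real $a$, the points $\xi(f+g)$, $g\in C$, which lie in $[a,\infty)$, counted with multiplicity, converge in law to the Poisson process of intensity $\ee^{-x}dx$ on $[a,\infty)$.
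\end{prop}

We first compute the intensity. We then treat the codewords whose mutual distances are close to $2^{n-1}$, and show finally that the others can be discarded.

\subsection{Evaluation of $\mu(t)$}

\begin{lem}\label{mu}
Uniformly in $t$,
\[
\nu(t)=2\sigma\,\ee^{-\xi(t)}\big(\ee^{-\xi(t)^2/2v^2}+o(1)\big).
\]
Uniformly for $|\xi(t)|\le2\ln k$, one has $\mu(t)=(1+o(1))\ee^{-\xi(t)}$.
\end{lem}

\begin{proof}
Let $Q(e)=\prod_x\ee^{\sigma\chi_e(x)}/(2\cosh\sigma)$. By (\ref{sigma}),
\begin{equation}\label{tilt}
2^{k-N}\ee^{\xi(e)}=v\sqrt{2\pi}\,Q(e).
\end{equation}
Under the probability $Q$ the weight is binomial with parameters $N$ and $\delta/N\to1/2$. The first formula is thus the local limit theorem of de Moivre and Laplace. The second follows by summation, since $\xi$ has step $2\sigma\to0$ and $\ln k=o(v)$.
\end{proof}

\subsection{Light words in the cosets of the dual code}

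\begin{prop}\label{dual}
For every $B\ge1$ there is $\eta>0$ such that, for large $n$ and $1\le j\le\eta k$, each coset of $C^\perp$ contains at most $(BR)^{-j}$ words of weight $j$.
\end{prop}

Put $q=k/j\ge1/\eta$. Since $j!\ge(j/3)^j$, it suffices to prove the following.
\begin{quote}
$(*)$ At most $(N/(3Bq))^j$ tuples $(x_1,\dots,x_j)$ of distinct points of $\F^n$ give prescribed values to all the sums $\sum_ig(x_i)$, $g\in C$.
\end{quote}
The link between such tuples, the moments of the bias and (\ref{wei}) goes back to \cite{bhl}. For small orders we use a variant of the derivative method of \cite{klp,ss}.

\begin{lem}\label{tail}
If $g$ is uniform in $C$ and $0\le\ell\le n$, then
\[
P\big(|b(g)|\ge2^{-\ell/2}\big)\le4\exp(-k(n-\ell,r)/8).
\]
\end{lem}

\begin{proof}
For a subspace $V$ of dimension $\ell$, let $a_g(y)$ be the mean of $\chi_g$ on the coset $y\in\F^n/V$, and let $\|a_g\|^2$ be the mean of $a_g^2$. For fixed $g$ and uniform $V$, the expectation of $\|a_g\|^2$ is at most $2^{-\ell}+b(g)^2$. So $|b(g)|\ge2^{-\ell/2}$ implies that $|b(g)|\ge\|a_g\|/2>0$ for at least half of the $V$.

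Now fix $V$ and write $g=g_0+h$, where $h$ is independent of $g_0$ and uniform in the subcode of $V$-invariant words. This subcode is a copy of $RM(n-\ell,r)$, of dimension $k'=k(n-\ell,r)$. We have $\|a_g\|=\|a_{g_0}\|$. Moreover $b(g)$ is the average of the sums $\frac1{k'}\sum_{y\in I}a_{g_0}(y)\chi_h(y)$ over all translates $I$ of an information set of the subcode. In each sum the signs $\chi_h(y)$ are independent and uniform. H\"older's inequality then gives $E_h\ee^{sb(g)}\le\exp(s^2\|a_{g_0}\|^2/2k')$ for all real $s$. Hence $P(|b(g)|\ge\|a_g\|/2>0)\le2\ee^{-k'/8}$.
\end{proof}

\begin{proof}[Proof of $(*)$ when $r\le n/30$]
By Fourier inversion, the number of tuples is at most $N^jE|b(g)|^j$. Take $\ell=\lceil2\log_2(6Bq)\rceil$. As $q\le k\le2^{0.22n}$, we have $\ell\le n/2$ for large $n$. By (\ref{binom}),
\[
k(n-\ell,r)\ge k(14/15)^\ell\ge k2^{-\ell/4}\ge\tfrac13j\sqrt{q/B}.
\]
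Lemma \ref{tail} gives $E|b(g)|^j\le(6Bq)^{-j}+4\exp(-j\sqrt{q/B}/24)$. This is at most $(3Bq)^{-j}$ if $\eta$ is small.
\end{proof}

For larger orders we reveal the coordinates of the points in blocks. The next lemma bounds the cost of one block. A $\lambda$-random subset keeps each element independently with probability $\lambda$.

\begin{lem}\label{lift}
Let $m\ge2$, $K\ge1$, $0<\lambda\le1$, and let $S$ be a $\lambda$-random subset of $X\subset\F^m$. Suppose that $P(x\in\cl_d(S\setminus x))\le1/2$ for all $x\in X$. Then at most $(4/\lambda)^{|X|}$ partitions $(X_a)_{a\in\F^K}$ of $X$, with empty parts allowed, give prescribed values to all the sums $\sum_{x\in X_a}g(x)$, $a\in\F^K$, $g\in RM(m,d+K)$.
\end{lem}

\begin{proof}
We use Finner's inequality \cite{fi}: if events $E_i$ depend on independent variables, and each variable is used by at most $u$ events, then $P(\bigcap E_i)\le\prod P(E_i)^{1/u}$. Its use with all the flats through a point appears in Pfister \cite{pf}, who builds on work of Abbe and Sandon.

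If $x\in\cl_{i+1}(S\setminus x)$, then $x\in\cl_i((S\setminus x)\cap H)$ for every affine hyperplane $H$ through $x$. Indeed, a polynomial which separates $x$ from $(S\setminus x)\cap H$ could be multiplied by the indicator of $H$. There are $2^m-1$ such hyperplanes, and any other point lies in $2^{m-1}-1$ of them. Therefore
\[
P(x\in\cl_{i+1}(S\setminus x))\le P(x\in\cl_i(S\setminus x))^2,
\]
and so $P(x\in\cl_{d+K}(S\setminus x))\le2^{-K}$.

For $Y\subset X$, let $D(Y)$ be the space of words supported in $Y$ and orthogonal to $RM(m,d+K)$. Each point $x$ in the support of such a word lies in $\cl_{d+K}(Y\setminus x)$. Hence $E\dim D(S)\le2^{-K}|X|$.

The next step is a weak form of an inequality of Samorodnitsky \cite{sa}, which we get from the usual comparison of random-cluster measures. Let $\theta=\lambda/2$, let $Y$ be a $\theta$-random subset of $X$, and put
\[
Z=\sum_{h\in D(X)}\theta^{\wt(h)}=E\,2^{\dim D(Y)}.
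\]
Weight the law of $Y$ by $2^{\dim D(Y)}/Z$. Under the new law a point is present, given all the others, with probability at most $2\theta=\lambda$. So this law is stochastically dominated by that of $S$. It gives $2^{-\dim D(Y)}$ the mean $1/Z$, and Jensen's inequality yields $\log_2Z\le E\dim D(S)\le2^{-K}|X|$.

The Fourier transform of $\theta^{\wt(h)}$ is nonnegative, so its sum over any coset of $D(X)$ in $\F^X$ is at most $Z$. Each $X_a$ lies in a prescribed coset. The number of partitions, multiplied by $\theta^{|X|}$, is therefore at most $Z^{2^K}\le2^{|X|}$.
\end{proof}

\begin{proof}[Proof of $(*)$ when $r>n/30$]
\emph{Parameters.} Define $\beta>0$ by $4\beta=(\frac12-\gamma)(1-\log_2(1+2\gamma))$. Choose an integer $T$ with $2^{-T}\le\beta/3$, put $\lambda=\beta/(3T)$, and choose an integer $K$ with $2^{\beta K}\ge4/\lambda$. Then $\beta K\ge1$ and $2^{-K}\le\beta/12$. Let $d=r-2K$.

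By (\ref{binom}), the ratio $k(i,d)/k(i-1,d)$ is at most $2$, and it is at most $1+2\gamma$ when $i\ge(\frac12+\gamma)n$. The latter case covers a proportion at least $\frac12-\gamma$ of the integers of any interval $(m,n]$ with $0\le m<n$. Also $k\le Ak(n,d)$ with $A=32^{2K}$, for large $n$. Let $m_*$ be the largest integer in $[0,n]$ with $k(m_*,d)\le j$. We obtain
\begin{equation}\label{q}
q\le A\,2^{(1-4\beta)(n-m_*)}.
\end{equation}
So $n-m_*$ is as large as we wish if $\eta$ is small. Write $n=m_0+sK$ with $m_*+K<m_0\le m_*+2K$. Since $j<k(m_*+1,d)\le2^{m_*+1}$, we have
\[
j<k(m_0,d),\qquad j2^{-m_0}\le\beta/12.
\]
For $0\le l\le s$, let $\pi_l$ be the projection on the first $m_0+lK$ coordinates.

\emph{Collisions.} Say that an index $i$ collides if $\pi_0x_i=\pi_0x_{i'}$ for some $i'\ne i$. After a uniformly random invertible linear map, a given tuple has on average at most $j^22^{-m_0}\le\beta j/12$ colliding indices. Such a map only changes the prescribed values. At the cost of a factor $2$, we may thus count only tuples with at most $\beta j/3$ colliding indices.

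\emph{Labels.} Take such a tuple, and let $S$ be a $\lambda$-random subset of its noncolliding indices. For a noncolliding $i$, let $l_i$ be the largest $l\in[1,s]$ such that
\[
P\big(\pi_lx_i\in\cl_d\{\pi_lx_{i'}:i'\in S\setminus i\}\big)>1/2,
\]
with $l_i=0$ if there is none. Let $F_0$ be the union of $T$ independent copies of $S$. Form $F$ by adding to $F_0$ the colliding indices, and the indices $i$ with $l_i\ge1$ and $\pi_{l_i}x_i\notin\cl_d\{\pi_{l_i}x_{i'}:i'\in F_0\}$. Then $E|F|\le(T\lambda+\beta/3+2^{-T})j\le\beta j$. Fix an outcome with $|F|\le\beta j$. The label of the tuple consists of $F$ and of the numbers $l_i$, $i\notin F$. There are at most $(s+2)^j$ labels.

\emph{Tuples with a given label.} First choose the points $x_i$, $i\in F$, each in $2^{m_0+sK}$ ways. For $i\notin F$, there are then at most $2^{m_0}$ choices for $\pi_{l_i}x_i$. This is clear if $l_i=0$, and follows from (\ref{closure}) otherwise. If $l_i<s$, choose also the next block of $x_i$, in $2^K$ ways.

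Now let $l$ run from $1$ to $s-1$. At stage $l$ all the $\pi_lx_i$ are known, and $\pi_{l+1}x_i$ is known unless $i\notin F$ and $l_i<l$. For these remaining indices the points $\pi_lx_i$ are distinct. If our choices extend to a tuple with the given label, these points form a set $X$ which satisfies the hypothesis of Lemma \ref{lift}. Their next blocks define a partition $(X_a)$ of $X$. The product of a polynomial of degree at most $d+K$ in $\pi_lx$ with the indicator that the next block equals $a$ has degree at most $r$. So the sums in Lemma \ref{lift} are prescribed, and stage $l$ offers at most $(4/\lambda)^j\le2^{\beta Kj}$ choices.

Since $s+2\le2\cdot2^{\beta Ks}$, the total number of tuples is at most
\[
2\big((s+2)2^{m_0+K+2\beta Ks}\big)^j\le\big(N2^{3K+2}\,2^{-(1-3\beta)(n-m_*)}\big)^j\le\Big(\frac Nq\,A2^{3K+2}\,2^{-\beta(n-m_*)}\Big)^j,
\]
by (\ref{q}). For small $\eta$ this proves $(*)$, and with it Proposition \ref{dual}.
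\end{proof}

\subsection{Case of mutual distances close to $2^{n-1}$}

A sequence $\rho=\rho(n)$ is \emph{admissible} if $\rho\to0$ and $\rho\ge1/\ln n$. A tuple $(g_1,\dots,g_m)\in C^m$ is \emph{$\rho$-spread} if $|b(g_i+g_{i'})|\le\rho$ for all $i\ne i'$. On average over these tuples, the words $f+g_i$ behave as if they were independent.

\begin{prop}\label{indep}
Fix $m\ge1$, $A>0$ and an admissible $\rho$. Let $z_1,\dots,z_m:\F^n\to\mathbb C$ satisfy $|z_i|\le A\sigma$ and be constant outside a set of at most $\rho N$ points. Then, uniformly in the $z_i$,
\[
\sum_{\rho\text{\rm-spread}}E_f\exp\Big(\sum_{i,x}z_i(x)\chi_{f+g_i}(x)\Big)=(1+o(1))\,2^{mk}\prod_{i,x}\cosh z_i(x).
\]
Each term of the sum has modulus at most $\ee^{o(k)}\prod_{i,x}|\cosh z_i(x)|$.
\end{prop}

\begin{proof}
The case $m=1$ is immediate, so let $m\ge2$. For any tuple, the expectation over $f$ equals $G(1)\prod_{i,x}\cosh z_i(x)$, where
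\[
G(\zeta)=\prod_x(1+\zeta\omega(x))=\sum_jc_j\zeta^j,\qquad \omega(x)=\sum_I\prod_{i\in I}\chi_{g_i}(x)\tanh z_i(x),
\]
and $I$ runs over the nonempty subsets of $\{1,\dots,m\}$ of even size. Take the $g_i$ independent and uniform in $C$. We must show that $E[1_{\rm spread}G(1)]\to1$.

Let $b^*=\max_{i\ne i'}|b(g_i+g_{i'})|$ and $u=\max(1,b^*/\rho)$. The terms of $\omega(x)$ are $O(R)$, those with $|I|\ge4$ are $O(R^2)$, and $R=o(\rho)$. So there is a constant $A_1$ such that the moduli of the terms of $\omega(x)$ sum to at most $A_1R$, and $|\sum_x\omega(x)|\le A_1u\rho k$. Let $J$ be the least even integer above $6A_1\rho k$. Then $J\to\infty$ and $J=o(k)$.

The inequality $|1+y|\le\exp(\Re y+|y|^2/2)$ gives, for $|\zeta|\le2/u$ and large $n$,
\[
|G(\zeta)|\le\exp(2A_1\rho k+2A_1^2Rk)\le\ee^{J/2}.
\]
For spread tuples $u=1$, so the last assertion is proved. Cauchy's inequality gives $|c_j|\le\ee^{J/2}(u/2)^j$. Treating spread and other tuples separately, we get
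\begin{equation}\label{taylor}
\Big|1_{\rm spread}G(1)-\sum_{j<J}c_j\Big|\le2(\sqrt{\ee}/2)^J+2(2b^*/\rho)^J.
\end{equation}

As $J=o(k)$, Proposition \ref{dual} holds for all $j\le J$ with some $B=B(n)\to\infty$. For $g$ uniform in $C$, $E\,b(g)^J$ is the probability that, among $J$ independent uniform points, those of odd multiplicity form the support of a word of $C^\perp$. If this word has weight $j$, we place one occurrence of each of its points and group the other positions in pairs. This gives
\[
E\,b(g)^J\le N^{-J}\sum_j\binom Jj\Big(\frac J{BR}\Big)^j(JN)^{(J-j)/2}=\Big(\frac J{Bk}+\sqrt{\frac JN}\Big)^J=(o(\rho))^J.
\]
Since $E(b^*)^J\le m^2E\,b(g)^J$, the right side of (\ref{taylor}) has mean $o(1)$.

It remains to bound $Ec_j$ for $1\le j<J$, as $c_0=1$. A term of $c_j$ is given by $j$ points $x$ and a set $I_x$ for each of them. Its modulus is at most $(A_1R)^j$. Its mean vanishes unless each set $h_i=\{x:i\in I_x\}$ is the support of a word of $C^\perp$. We count such terms by choosing $h_1,\dots,h_m$ in turn. There are at most $2^j$ choices for the trace of $h_i$ on the earlier sets, and at most $2^j$ for the number $j_i$ of new points. The new points form a word of a known coset of $C^\perp$, which leaves at most $(BR)^{-j_i}$ choices. As $\sum j_i=j$, we find $|Ec_j|\le(4^mA_1/B)^j$. The sum of these bounds over $j\ge1$ tends to $0$.
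\end{proof}

For $\Delta\subset\mathbb R^m$, let $M_m^\rho(\Delta)$ be the mean number of $\rho$-spread tuples such that $(\xi(f+g_i))_{i\le m}\in\Delta$.

\begin{lem}\label{local}
Fix $m$ and an admissible $\rho$. The measure $\widetilde M=\ee^{x_1+\dots+x_m}M_m^\rho$ converges vaguely to Lebesgue measure on $\mathbb R^m$. It gives mass $O(1)$ to unit cubes, uniformly in their position.
\end{lem}

\begin{proof}
We follow the classical smoothing proof of local limit theorems \cite[Chapter 10]{br}. Let $\phi$ be the characteristic function of $\xi(e)$ under $Q$. Proposition \ref{indep} with $z_l=\sigma(1+\mathrm iy_l)$, together with (\ref{tilt}), gives
\[
\int\ee^{\mathrm i\langle y,x\rangle}d\widetilde M(x)=(1+o(1))\prod_{l=1}^mv\sqrt{2\pi}\,\phi(y_l),
\]
uniformly for bounded $y$. We have $\phi(y/v)\to\ee^{-y^2/2}$ and, for bounded $y$ and large $n$,
\[
|\phi(y)|=\big(1-\sin^2(\sigma y)/\cosh^2\sigma\big)^{N/2}\le\ee^{-v^2y^2/4}.
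\]
Let $\psi(x)=\int H(y)\ee^{\mathrm i\langle y,x\rangle}dy$ be integrable, with $H$ continuous and of compact support. Rescaling $y$ by $v$ and using dominated convergence, we get $\int\psi\,d\widetilde M\to(2\pi)^mH(0)=\int\psi\,dx$. The same bounds show that the integrals of all the translates of $\psi$ are uniformly bounded.

One such function is $\psi_0(x)=\prod_l(\sin^2x_l+\sin^2(\sqrt2x_l))/x_l^2$, which is continuous and positive everywhere. This gives the bound for cubes. The functions $\psi_0(x)\ee^{\mathrm i\langle y,x\rangle}$ are of the same kind. By L\'evy's continuity theorem, $\psi_0\widetilde M$ converges weakly to $\psi_0\,dx$, and vague convergence follows.
\end{proof}

\subsection{The structure of biased codewords}

We show that the bias of a codeword comes from a set on which the word has very few possible restrictions.

\begin{prop}\label{cont}
Let $0<\eta<1$. For large $n$ there is a family of at most $2^{\eta k}$ pairs $(U,\varphi)$, with $U\subset\F^n$ and $\varphi:U\to\F$, such that each $g\in C$ satisfies, for some pair,
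\[
g|_U=\varphi\qquad\text{and}\qquad\Big|\sum_{x\notin U}\chi_g(x)\Big|\le\eta N.
\]
\end{prop}

We say that this pair \emph{covers} $g$. The following lemma is a form of the entropy argument of \cite{rp,as}. Entropies are in nats.

\begin{lem}\label{area}
Let $D$ be a binary linear code, and let $z$ be a random word of the same length with independent coordinates and $E(-1)^{z_a}=s_a$. There is a word $\hat z$, depending on $z$ only through $z+D$, such that $\sum_as_a^2P(\hat z_a\ne z_a)\le\dim D$.
\end{lem}

\begin{proof}
Let $X$ be uniform in $D$ and independent of $z$, and let $Y=X+z$. Write $Y_{\sim a}$ for $Y$ without its coordinate $a$, and put $u_a=E[(-1)^{X_a}\mid Y_{\sim a}]$. Given $Y_{\sim a}$, the sign $(-1)^{Y_a}$ has mean $u_as_a$. A sign of mean $s$ has entropy $\ln2-\sum_{l\ge1}s^{2l}/(2l(2l-1))$. Hence
\[
\dim D\ge H(Y)-H(z)\ge\sum_a\big(H(Y_a\mid Y_{\sim a})-H(z_a)\big)\ge\sum_as_a^2\,E\frac{1-u_a^2}2 .
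\]
From $Y$ one can guess $X_a$, hence $z_a$, with error probability $E(1-|u_a|)/2\le E(1-u_a^2)/2$. Given $z+D$, the word $Y$ is independent of $z$. So the best guess from $z+D$ does at least as well.
\end{proof}

\begin{proof}[Proof of Proposition \ref{cont}]
If $r$ is constant, only $2^{o(k)}$ codewords satisfy $|b(g)|>\eta$ (\cite{klp}; see \cite[relation (6)]{sc} or \cite[Lemma 3]{dr}). We take the pairs $(\F^n,g)$ for these words, and the pair with $U=\emptyset$.

Let now $r\to\infty$. It suffices to cover half of an arbitrary nonempty set $\mathcal A\subset C$ with $2^{\eta k/2}$ pairs, because this can be repeated $k+1$ times. Let $g$ be uniform in $\mathcal A$. Put $\gamma'=(\gamma+\frac12)/2$ and $\alpha=\exp(-2(\gamma'-\gamma)^2K)$, where the constant integer $K$ is so large that $\alpha$ is sufficiently small in terms of $\eta$. A \emph{flat} will be an injective affine map $\Lambda:\F^K\to\F^n$.

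\emph{A set of small rank.} Reserve $K$ coordinates. Among the others choose disjoint blocks $I_a$, $a\in\F^K\setminus\{0\}$, each of size $\ell=\lfloor n/2^K\rfloor$. Let $W$ be the set of points which vanish on at least one block. Since $\binom{n-\ell}i\le(1-\ell/n)^i\binom ni$ and $r\to\infty$,
\[
\rk_r(W)\le2^Kk(n-\ell,r)=o(k).
\]
For every point $y$ there is a flat $\Lambda_y$ with $\Lambda_y(0)=y$ and $\Lambda_y(a)\in W$ for all $a\ne0$. Indeed, on the block $I_a$ take a linear part which sends $a$ to $y|_{I_a}$, and on the reserved coordinates take the identity as linear part.

\emph{Conditioning.} We adapt the pinning argument of \cite{mo,rt}. Let $A_1,A_2,\dots$ be uniform affine bijections of $\F^n$ and let $x$ be a uniform point, all independent of each other and of $g$. Let $\cF_i$ consist of $A_1,\dots,A_i$ and of the restrictions of $g$ to $A_1W,\dots,A_iW$. The entropies $H_i=H(g(x)\mid x,\cF_i)$ are nonincreasing and lie in $[0,1]$. So there is $i\le2^K/\alpha^2$ with $H_i-H_{i+1}\le\alpha^22^{-K}$. Put $\cF=\cF_i$.

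The point $y=A_{i+1}^{-1}x$ is independent of $A_{i+1}$. Hence $\Lambda=A_{i+1}\Lambda_y$ is a uniform flat, independent of $(g,\cF)$, with $\Lambda(0)=x$. This flat and the values $g(\Lambda(a))$, $a\ne0$, are functions of $(x,\cF_{i+1})$. Therefore
\[
H\big(g(\Lambda(0))\mid\Lambda,\cF,(g(\Lambda(a)))_{a\ne0}\big)\ge H_{i+1},\qquad H\big(g(\Lambda(0))\mid\Lambda,\cF\big)=H_i .
\]
By symmetry the same holds at every point of $\F^K$, and the chain rule gives $H(g\circ\Lambda\mid\Lambda,\cF)\ge2^KH_i-\alpha^2$. Pinsker's inequality now yields:
\begin{quote}
$(**)$ The total variation distance between the law of $g\circ\Lambda$ given $(\Lambda,\cF)$ and the product of its marginals has mean at most $\alpha$.
\end{quote}
Put $s(x)=E[\chi_g(x)\mid\cF]$ and $U_0=\{x:|s(x)|\ge\eta/4\}$.

\emph{Outside $U_0$.} By $(**)$, the conditional covariance of $\chi_g$ at two distinct uniform points has mean modulus at most $2\alpha$. So $\frac1N\sum_{x\notin U_0}(\chi_g(x)-s(x))$ has second moment at most $2\alpha+1/N$. With probability at least $3/4$ we thus have
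\begin{equation}\label{outside}
\Big|\sum_{x\notin U_0}\chi_g(x)\Big|\le\eta N/2 .
\end{equation}

\emph{Inside $U_0$.} Let $D=RM(K,\lfloor\gamma'K\rfloor)$. By Hoeffding's inequality, $\dim D\le\alpha2^K$. A new uniform affine bijection $A$ partitions $\F^n$ into the images of the flats $A(\cdot,y)$, $y\in\F^{n-K}$, each of which is uniform. Let $\Sigma$ be the list of all the cosets $g(A(\cdot,y))+D$. It is determined by the coefficients in $g\circ A$ of the monomials which contain more than $\gamma'K$ of the first $K$ variables. By Hoeffding's inequality for sampling without replacement, applied in each degree at most $r$, there are at most $\alpha k$ such monomials.

Apply the estimator of Lemma \ref{area} on each of these flats, with the means $s(x)$. This gives a word $\hat g$ which depends only on $(\cF,A,\Sigma)$. By Lemma \ref{area} and $(**)$, the mean number of points of $U_0$ where $\hat g\ne g$ is at most $(16\eta^{-2}+1)\alpha N$. With probability at least $3/4$ we thus have
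\begin{equation}\label{inside}
\#\{x\in U_0:\hat g(x)\ne g(x)\}\le\sqrt\alpha\,N .
\end{equation}
Fix all the affine maps so that (\ref{outside}) and (\ref{inside}) hold for at least half of $\mathcal A$. The pair $(U_0,\hat g)$ then takes at most $2^{\alpha k+o(k)}$ values.

\emph{Removing the errors.} For $l\ge0$, let $B_l$ be an information set of the restriction of $C$ to $U_l$, and let $U_{l+1}=U_l\setminus B_l$. The sets $B_l$ are disjoint, possibly empty, and of size at most $k$. By (\ref{inside}) there is $l\le\eta N/(2k)$ such that $\hat g$ and $g$ differ at no more than $2\sqrt\alpha\,k/\eta$ points of $B_l$. The pair $(U_l,g|_{U_l})$ covers $g$, by (\ref{outside}). It is determined by $(U_0,\hat g)$, by $l$, and by the positions of these differences. As $N=2^{o(k)}$, there are at most $2^{\eta k/2}$ such pairs when $\alpha$ is small.
\end{proof}

Let $C_U$ be the subcode of the words which vanish on $U$. The words covered by $(U,\varphi)$ lie in one coset of $C_U$.

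\begin{lem}\label{dim}
If $\tau=1-|U|/N$, then $\dim C_U\le\big(\tau-(1-2\gamma)\min(\tau,1-\tau)\big)k$.
\end{lem}

\begin{proof}
Written in base $2$, an initial segment of the integers is a down-closed subset of the cube. By Harris's inequality, at least $u\,k(m,d)/2^m$ of the first $u\le2^m$ integers therefore have at most $d$ ones. Put $k_1=k(n-1,r-1)\le\gamma k$ and apply (\ref{wei}). If $\tau\ge1/2$, then $\rk_r(U)\ge2(1-\tau)(k-k_1)$. If $\tau\le1/2$, then $\rk_r(U)\ge k-k_1+(1-2\tau)k_1$. Both cases give the bound.
\end{proof}

Let $\Gamma_\theta=\{g\in C:|b(g)|>\theta\}$.

\begin{lem}\label{sumset}
For every $\theta>0$ there is $c>0$ such that $|\Gamma_\theta+\Gamma_\theta|\le2^{(1-c)k}$ for large $n$.
\end{lem}

\begin{proof}
Apply Proposition \ref{cont} with $\eta\le\theta/2$. A pair which covers a word of $\Gamma_\theta$ has $|U|\ge\theta N/2$. For two such sets $U,U'$, choose $u$ so that $U''=U\cap(U'+u)$ has at least $\theta^2N/4$ points. If $g\in C_U$ and $g'\in C_{U'}$, then $g+g'$ has the same part of degree $r$ as $g(x)+g'(x+u)$, which lies in $C_{U''}$. So $C_U+C_{U'}$ has codimension at least $\rk_r(U'')-\rk_{r-1}(U'')$ in $C$.

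This difference counts the standard monomials of degree $r$ of $U''$, for a graded monomial order. The standard monomials form a down-closed family of $|U''|$ multilinear monomials. Their proportion among the multilinear monomials of degree $i$ is therefore nonincreasing in $i$, and in degree $r$ it is at least $(|U''|-k)/N$. As $\binom nr\ge(1-2\gamma)k$, the codimension is at least $(\theta^2/4-R)(1-2\gamma)k$. The set $\Gamma_\theta+\Gamma_\theta$ lies in at most $2^{2\eta k}$ cosets of such subspaces, and it remains to take $\eta$ small.
\end{proof}

\subsection{Case of a distance far from $2^{n-1}$}

Put $\rho_0=1/\ln n$ and $w=2\ln k$. Draw a word $f$ and a $\rho_0$-spread tuple $(g_1,\dots,g_m)$ with probability proportional to $\exp\sum_i\xi(f+g_i)$. Let $Q_m$ be the law of $e=f+g_1$, so that $Q_1=Q$. By Proposition \ref{indep} and (\ref{tilt}), the normalizing constant is
\begin{equation}\label{norm}
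\sum_{\rho_0\text{-spread}}E_f\exp\sum_i\xi(f+g_i)=(1+o(1))(v\sqrt{2\pi})^m .
\end{equation}

\begin{prop}\label{far}
There is an admissible sequence $\rho$ such that the set
\[
\cB=\{e:\ |\xi(e)|\le w,\ \text{and }\xi(e+g)\ge-w\text{ for some nonzero }g\in\Gamma_\rho\}
\]
satisfies $Q_m(\cB)=o(k^{-A})$ for all fixed $m$ and $A$.
\end{prop}

\begin{proof}
\emph{Words $g$ of large weight.} For $\theta>0$, let $\cB(\theta)$ be the set of $e$ such that $\xi(e+g)\ge-w$ for some $g\in\Gamma_\theta$ of weight greater than $\theta N$. We claim that, for fixed $m$ and $\theta$ and for large $n$,
\begin{equation}\label{claim}
Q_m(\cB(\theta))\le2^{-\sqrt k}.
\end{equation}
Let $\eta\le\theta/2$ be a small constant. By Proposition \ref{indep}, each tuple is drawn with probability at most $2^{-mk+o(k)}$. By Lemma \ref{sumset}, outside an event of probability exponentially small in $k$, none of the words $g_1+g_i$, $i\ge2$, lies in $\Gamma_\eta+\Gamma_\eta$. Condition on such a tuple. The signs $\chi_e(x)$ are then independent, with means
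\[
\tanh\Big(\sigma\sum_i\chi_{g_1+g_i}(x)\Big)=\sigma\sum_i\chi_{g_1+g_i}(x)+o(\sigma).
\]
For $g\in\Gamma_\theta$ and $i\ge2$ we have $|b(g+g_1+g_i)|\le\eta$. Hence $E\,b(e+g)\le\sigma(b(g)+m\eta)$.

Let $Y(x)=\chi_e(x)-E\chi_e(x)$. For a pair $(U,\varphi)$ of Proposition \ref{cont}, put $\tau=1-|U|/N$ and $\kappa=(\dim C_U)/k$. We use Hoeffding's inequality and a union bound. With probability at least $1-2\cdot2^{-\eta k}$, every pair and every word $g$ that it covers satisfy
\[
\sum_{x\in U}Y(x)\chi_g(x)\le\sqrt{2\eta}\,\sqrt{2Nk\ln2},\qquad
\sum_{x\notin U}Y(x)\chi_g(x)\le\sqrt{\tau(\kappa+2\eta)}\,\sqrt{2Nk\ln2}.
\]
Indeed, each pair gives one sum of the first kind and at most $2^{\kappa k}$ of the second. Since $\sqrt{2Nk\ln2}\sim\sigma N$, on this event all $g\in\Gamma_\theta$ satisfy
\[
b(e+g)/\sigma\le b(g)+(\tau+\kappa)/2+m\eta+3\sqrt\eta .
\]
Suppose also that $\wt(g)>\theta N$. Then $b(g)\le1-2\theta$, $b(g)\le1-\tau+\eta$ and $1-\tau\ge\theta/2$. If $\tau\le\theta$, Lemma \ref{dim} gives $b(g)+(\tau+\kappa)/2\le1-\theta$. If $\tau>\theta$, it gives
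\[
b(g)+(\tau+\kappa)/2\le1+\eta-(1-2\gamma)\theta/4.
\]
For small $\eta$, the ratio $b(e+g)/\sigma$ is thus at most a constant less than $1$. But $\xi(e+g)\ge-w$ would force $b(e+g)/\sigma\ge1-o(1)$. This proves (\ref{claim}).

By a diagonal argument there is an admissible $\rho$ such that, for each fixed $m$, we have $Q_m(\cB(\rho))\le2^{-\sqrt k}$ for large $n$.

\emph{Words $g$ of small weight.} It remains to treat $0<\wt(g)\le\rho N$. If $r$ is constant there is no such word for large $n$, so let $r\to\infty$. If $\xi(e)\le w$ and $\xi(e+g)\ge-w$, then $\sigma\sum_{g(x)=1}\chi_e(x)\le w$. Apply Proposition \ref{indep} for the sequence $\rho$, with $z_1=0$ on the support of $g$ and $z_i(x)=\sigma$ in all other cases. The terms are positive, and $\rho_0$-spread tuples are $\rho$-spread. By Markov's inequality, the probability under $Q_m$ of the event above is at most
\[
\ee^wE_{Q_m}\exp\Big(-\sigma\sum_{g(x)=1}\chi_e(x)\Big)\le2k^2(\cosh\sigma)^{-\wt(g)}\le2k^2\ee^{-R\wt(g)/2}.
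\]
By \cite[Theorem 1.2]{ss}, and since $r/n\le\gamma<1/2$,
\[
\log_2\#\{g\in C:\wt(g)\le2^{-l}N\}\le O(n^4)+17(2l+6)\gamma^{l-1}k .
\]
Group the words by $2^{-l-1}N<\wt(g)\le2^{-l}N$, where $\log_2(1/\rho)-1\le l\le r$. For large $n$ we have $k2^{-l}\ge(n/(2r))^r\ge(n/10)^5$, by concavity of $r\ln(n/(2r))$ on $[5,\gamma n]$. As $2\gamma<1$ and $\rho\to0$, the group of index $l$ has $\exp(o(k2^{-l}))$ words, uniformly in $l$. The total contribution is at most $2k^2\sum_l\exp(-k2^{-l}/5)\le\ee^{-n^4}$. This is $o(k^{-A})$, because $k\le2^n$.
\end{proof}

\subsection{End of the proof of Theorems \ref{thm1} and \ref{thm2}}

\begin{proof}[Proof of Proposition \ref{poisson}]
Take $\rho$ and $\cB$ from Proposition \ref{far}. Say that $g\in C$ is \emph{kept} if $f+g\notin\cB$. Let $\Delta=\Delta_1\times\dots\times\Delta_m$ be a product of bounded intervals, and consider the tuples with $(\xi(f+g_i))_i\in\Delta$. For large $n$, such a tuple of distinct kept words is $\rho$-spread, by the definition of $\cB$. So the mean number of these tuples is at most $M_m^\rho(\Delta)$. On the other hand the words of a $\rho_0$-spread tuple are distinct. By (\ref{norm}) and symmetry, the mean number is at least
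\[
M_m^{\rho_0}(\Delta)-O(v^m)\,Q_m(\cB).
\]
By Lemma \ref{local} and Proposition \ref{far}, both bounds tend to $\prod_i\int_{\Delta_i}\ee^{-x}dx$.

These limits are the factorial moments of the Poisson process. So the points given by the kept words converge to it on every bounded interval. The case $m=1$ shows that, with probability tending to $1$, no other word gives a point in that interval. Finally, by Lemma \ref{mu}, the mean number of points above $x$ tends to $\ee^{-x}$, which is small for large $x$.
\end{proof}

To get uniformity in $t$, it suffices to consider sequences $t=t(n)$ such that $\xi(t)$ has a limit $x_0\in[-\infty,\infty]$. The infinite cases follow from the finite ones by monotonicity in $t$. So let $x_0$ be finite. Then $\mu(t)\to\ee^{-x_0}$.

\begin{proof}[Proof of Theorem \ref{thm2}]
The event $NL_r(f)>t$ means that no point $\xi(f+g)$ lies in $[\xi(t),\infty)$. By Proposition \ref{poisson}, its probability tends to $\exp(-\ee^{-x_0})$.
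\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $F_j(x)$ be the probability that a Poisson variable of mean $\ee^{-x}$ is at most $j$. For a bounded interval $\Delta$,
\[
\sum_{i:\ \xi(i)\in\Delta}\nu(i)P_i(L\le j)=E\,\#\{g\in C:\ \xi(f+g)\in\Delta,\ L(f+g)\le j\}.
\]
On the right we count the points in $\Delta$ which have at most $j$ other points at or above them. This function of the configuration is almost surely continuous at the limiting Poisson process. It is bounded by the number of points in $\Delta$. That number converges in law, and its mean converges to the mean of the limit, so it is uniformly integrable. By Mecke's formula for the Poisson process,
\[
\sum_{i:\ \xi(i)\in\Delta}\nu(i)P_i(L\le j)\longrightarrow\int_\Delta F_j(x)\ee^{-x}dx,
\qquad\text{while}\quad\sum_{i:\ \xi(i)\in\Delta}\nu(i)\longrightarrow\int_\Delta\ee^{-x}dx .
\]
By Lemma \ref{mono}, for large $n$ the number $P_t(L\le j)$ lies between the weighted averages of $P_i(L\le j)$ for $\Delta=[x_0-2\eta,x_0-\eta]$ and for $\Delta=[x_0+\eta,x_0+2\eta]$. Letting $n\to\infty$ and then $\eta\to0$ gives $P_t(L\le j)\to F_j(x_0)$.

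The limiting process has no multiple points, so the same argument applies to $L'$. The statement on $\eps_C$ follows from (\ref{sandwich}). The last formula of the theorem is the case $x_0=-y$, since $2\sigma\sim\sqrt{8k\ln2/N}$.
\end{proof}

\section{The capability function and the binary symmetric channel}

\subsection{A consequence of Theorem \ref{thm1}}

As in \cite{hkl,dr}, let $t_C(\eps)$ be the largest $t$ with $\eps_C(t)\ge\eps$.

\begin{cor}
Let $1\le r\le\gamma n$ with $\gamma<1/2$, and fix $0<\eps<1$. Then
\[
t_C(\eps)=\delta+\big(\ln\ln(1/\eps)+o(1)\big)\sqrt{N/(8k\ln2)} .
\]
If moreover $k=o(\sqrt N)$, for instance if $r$ is fixed, then
\[
t_C(\eps)=2^{n-1}-\sqrt{2^{n-1}\Big(k\ln2-\tfrac12\ln(4\pi k\ln2)-\ln\ln(1/\eps)+o(1)\Big)} .
\]
\end{cor}

\begin{proof}
Put $t=t_C(\eps)$. Theorem \ref{thm1} gives $\xi(t)\to-\ln\ln(1/\eps)$, which is the first formula. We have $N-2t=N\tanh\sigma+\xi(t)/\sigma$. If $k=o(\sqrt N)$, then $N\sigma^4\to0$, so that $(N-2t)^2/(2N)=v^2/2+\xi(t)+o(1)$. In this case (\ref{sigma}) reads $v^2/2=k\ln2-\frac12\ln(4\pi k\ln2)+o(1)$.
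\end{proof}

\subsection{The tails of the transition}

\begin{lem}\label{tails}
Uniformly in $t$, $\ |\eps_C(t)-1_{\xi(t)\ge0}|=O(\ee^{-|\xi(t)|}+1/k)$.
\end{lem}

\begin{proof}
For $\xi(t)<0$ this follows from Lemmas \ref{mono} and \ref{mu}. For $\xi(t)\ge0$, put $x=\min(\xi(t),\ln k)$ and $\Delta=[x-1,x]$. Suppose that $\xi(e)\in\Delta$ and $L(e)\ge1$. Then either $e\in\cB$, or some codeword $g$ with $|b(g)|\le\rho$ has $\xi(e+g)\ge x-1$. By monotonicity, (\ref{sandwich}) and (\ref{tilt}),
\[
(1-\eps_C(t))\sum_{i:\ \xi(i)\in\Delta}\nu(i)\le M_2^\rho\big(\Delta\times[x-1,\infty)\big)+\ee^{1-x}v\sqrt{2\pi}\,Q_1(\cB).
\]
The right side is $O(\ee^{-2x}+\ee^{-x}/k)$, by Lemma \ref{local} and Proposition \ref{far}. The sum on the left is at least a constant times $\ee^{-x}$, by Lemma \ref{mu}.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}. Optimality within one bit}

Let $T$ be binomial with parameters $N$ and $p$, so that $P_C(p)=E\,\eps_C(T)$. The variable $\xi(T)/v$ has mean $2(\delta-pN)/\sqrt N$ and variance $4p(1-p)\le1$. Passing to a subsequence, we may suppose that this mean has a limit $z\in[-\infty,\infty]$.

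If $z=\pm\infty$, then $\xi(T)\to z$ in probability, and $P_C(p)$ tends to $1$ or to $0$ by Lemma \ref{tails}. If $z$ is finite, then $p\to1/2$, and $\xi(T)/v$ converges in law to a normal variable of mean $z$ and variance $1$. Since $v\to\infty$, Lemma \ref{tails} gives $P_C(p)\to\Phi(z)$. This proves (a).

Under the hypothesis of (b), $z$ is finite. The local limit theorem gives, uniformly in $t$,
\[
v\,P(T=t)=2\sigma\big(\Phi'(\xi(t)/v-z)+o(1)\big).
\]
Fix $a>\gamma_E$. We use Theorem \ref{thm1} for bounded $\xi(t)$, and Lemma \ref{tails} for the other $t$. The term $1/k$ of that lemma contributes $O(v/k)=o(1)$. Thus
\[
v\Big(P_C(p)-P(\xi(T)\ge a)\Big)\longrightarrow\Phi'(z)\int_{-\infty}^{\infty}\big(\exp(-\ee^{-x})-1_{x\ge a}\big)dx=\Phi'(z)(a-\gamma_E),
\]
because the Gumbel law has mean $\gamma_E$. The limit is positive, so $P_C(p)>P(\xi(T)\ge a)$ for large $n$.

We conclude with the sphere-packing argument. Consider a code with $M\ge\ee^{a'}2^k$ words, where $a'>a$ is fixed, and any decoder for it. Let $u(e)\in[0,1]$ be the probability of correct decoding when the error is $e$ and the codeword is uniform. Then $\sum_eu(e)\le2^N/M$. By Lemma \ref{mu}, the ball $\{e:\xi(e)\ge a\}$ has $(\ee^{-a}+o(1))2^{N-k}$ words, which exceeds $2^N/M$ for large $n$. The probability of an error pattern is a nonincreasing function of its weight. So the probability of correct decoding is at most that of the ball, namely $P(\xi(T)\ge a)<P_C(p)$. As $a'$ can be taken arbitrarily close to $\gamma_E$, this proves (b). \qed

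\end{document}
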